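# Learning Higher Order Interactions from Linearly Many Group Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study group comparisons in which a team's ability is a sum of low-rank interactions among $d$ players at a time. When a team has exactly $d$ players, this is tensor completion, for which efficient algorithms are believed to need about $n^{d/2}$ observations on $n$ players. We show that the barrier disappears at a constant team size. For triple interactions of rank $k$ and teams of size $L\ge5$, a polynomial-time algorithm learns the model to accuracy $\epsilon$ from $n\cdot\mathrm{poly}(k,L,1/\epsilon)$ noisy score differences of random games. Five is the exact threshold for low-degree methods: with three or four players per team, they need nearly $n^{3/2}$ games. For every order $d$, linearly many games suffice once $L\ge C_0d^6\log(dk)$. Neither algorithm needs side information, incoherence or a bounded condition number. Finally, we show that scores matter. With wins and losses alone, the $n^{d/2}$ barrier remains at every fixed team size, while a known random handicap removes it again.

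## 1 Introduction

Li, Cheng, Fujii, Hsieh and Hsieh [1] showed that interactions between teammates help to predict the results of five-a-side online games. They modeled pairwise interactions by latent factors, so that the method could scale to many players, and asked how many games such a model needs. Interactions of order higher than two were left for future work.

There is a well-known reason to expect that extension to be expensive. A low-rank tensor of order $d$ has only $O(n)$ parameters, but known efficient algorithms need about $n^{d/2}$ random entries to complete it. For noisy entries, the hardness of noisy XOR suggests that this cannot be improved [6]. With triple interactions, every player would have to play about $\sqrt n$ games.

A game seems even less informative than an entry. It reveals one number, in which many entries have been added together. This leads to two questions:

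- Can higher order interactions be learned efficiently from a bounded number of games per player?
- Does it matter whether we record the score or only the winner?

Both answers are yes, as Table 1 shows. Summing over a team helps because the interacting groups overlap. Two similar players have similar interactions with the same teammates, so putting them together increases the variance of the score. A tensor that is invisible in the mean score of every pair therefore becomes visible in higher moments, and these can be estimated by *matrix* completion. The main work is to rule out cancellation for every tensor in the model, and then to recover all of the interactions.

Table 1: Number of games, for fixed rank, team size and accuracy. Upper bounds are attained in polynomial time. Lower bounds are for low-degree tests.

| Order | Team size | Outcome | Games |
|---|---|---|---|
| $d=3$ | $L\ge5$, any rank | score | $O(n)$ |
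| $d=3$ | $L=3,4$ | score | at least $n^{3/2-o(1)}$ |
| any $d$ | $L\ge C_0d^6\log(dk)$ | score | $O(n)$ |
| any $d\ge3$ | any $L\ge d$ | win/loss | at least $n^{d/2-o(1)}$ |

## 2 Problem Setting

There are $n$ players, and each team has $L\ge d\ge2$ of them. The interactions form an unknown symmetric tensor $h:[n]^d\to[-1,1]$. The ability of a team $x=(x_1,\dots,x_L)$ is

$$f(x)=\sum_{A\subseteq[L],\ |A|=d}h(x_A).$$

Let $V\subseteq\mathbb R^n$ be the span of the constant vector and all fibers $h(\cdot,i_2,\dots,i_d)$.

**Assumption 1.** *The tensor has rank at most $k$, in the sense that $\dim V\le k$. We take $k\ge2$.*

Lower order effects can be absorbed into $h$. For example, Factorization HOI [1] is the case $h(i,j)=(a_i+a_j)/(L-1)+2v_i^Tv_j$, where $a_i=w_i+\|v_i\|^2$. Up to scaling, the model also contains every order-$d$ factorization machine [5] with $r$ factors per order, with $k\le(d-1)r+2$.

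In each game, $2L$ distinct players are drawn uniformly at random to form teams $x$ and $x'$. Put

$$o=f(x)-f(x')+\xi .$$

The noise $\xi$ is i.i.d. across games and independent of the teams. Its law is unknown, and satisfies $\mathbb E\xi=0$ and $\mathbb Ee^{|\xi|/B}\le2$ for a known $B\ge1$. As in [1], there are two kinds of outcomes:

- Scores: we observe the teams and $o$.
- Wins/losses: we observe the teams and $\operatorname{sgn}(o)$, with ties broken by a fair coin.

For $0<\epsilon\le1/2$, a predictor $\hat f$ is *$\epsilon$-accurate* if $\hat f(x)-\hat f(x')$ has root mean square error at most $\epsilon$ for $f(x)-f(x')$ on a new game. For fixed $L$ and small $\epsilon$, this requires $\Omega(n)$ games, since otherwise most players are never seen.

All norms and inner products of functions are in $L^2$ of the uniform probability measure, unless marked otherwise. A matrix $K$ acts by $(K\psi)(i)=\mathbb E_jK(i,j)\psi(j)$, so $\operatorname{tr}K=\mathbb E_iK(i,i)$ and $\|K\|_{\rm op}\le\|K\|$. Running times count real arithmetic operations.

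## 3 Related Work

**Group comparisons and factorization machines.** The generalized Bradley–Terry model [2] and TrueSkill [3] add individual scores. Li et al. [1] include the pairwise term of a factorization machine [4] and bound the generalization error by its nuclear norm. Blondel et al. [5] give training algorithms for higher order factorization machines, without a guarantee of global recovery.

**Tensor completion.** With unlimited computation, $O(n)$ random entries suffice [7]. Sum-of-squares and spectral methods use $\tilde O(n^{d/2})$ entries [6, 8]. Nearly linear bounds are known when the entries can be chosen [9], or when there is side information about the factors [10, 11]. Our games are passive and uniformly random, and nothing is known about the players in advance.

**Other related work.** The closest idea is due to Chen and Meka [12]. They learn low-rank polynomials of *Gaussian* inputs from nearly linearly many samples, by transforming the label and conditioning on directions already found. The generative exponent and leap [13] describe such methods for general Gaussian models. We borrow this outline. Their argument uses the fact that a large label forces a large relevant projection of the input. Our inputs have only $2L$ nonzero coordinates, and Theorem 3 shows that the corresponding conclusion can fail here. The role of pairwise independence in our lower bounds is the same as in planted constraint satisfaction [14]. To our knowledge, the dependence on team size and the separation between the two kinds of outcomes are new.

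We also use max-norm matrix estimation [15], outlier removal [16], barycentric spanners [17], the entropy method [18] and the low-degree method [19].

## 4 Exploiting overlapping interactions

**Basic estimation step.** For the analysis it is convenient to consider an *ideal game*, whose $2L$ players are drawn independently. Given a statistic $Y$ of a game, its *pair matrix* is $\mathbb E[Y\mid x_1=i,x_2=j]$ in the ideal game. Pair matrices of low rank can be estimated from linearly many real games.

**Lemma 1.** *Let $\Lambda\ge1$ and $\eta,\delta\in(0,1/2)$. Suppose that $\mathbb E[Y^2\mid x,x']\le\Lambda^2$, and that the pair matrix of $Y$ is within $\eta$ of a matrix $K$ with rank at most $D$ and $\|K\|_\infty\le\Lambda$. If $n\ge2L^2\Lambda^2/\eta^2$, then from $O(n(D\Lambda/\eta)^4/\delta^2)$ games we can compute in polynomial time a matrix $\hat K$ with $\|\hat K\|_\infty\le D\Lambda$, such that $\|\hat K-K\|\le5\eta$ with probability at least $1-\delta$.*

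### 4.1 Triple Interactions

The pair matrix of $o$ gives the individual and pairwise effects. What remains is a symmetric tensor $g$ whose average over each argument is zero. Write $F=\sum_Ag(x_A)$, let $J$ be the centering operator $\psi\mapsto\psi-\mathbb E\psi$, and define

$$g_\psi(i,j)=\mathbb E_l\,g(i,j,l)\psi(l),\qquad S(i,j)=\mathbb E_l\,g(i,j,l)^2,$$
$$G_\psi(i,j)=\mathbb E_{l,m}\,g(i,l,m)g(j,l,m)\psi(l)\psi(m).$$

Let $G$ denote $G_\psi$ for $\psi\equiv1$.

**Lemma 2.** *Let $L\ge4$ and let the players be independent and uniform on a finite set. Then*

$$K_1:=J\,\mathbb E[F^2\mid x_1,x_2]\,J=(L-2)\big[(L-3)G+JSJ\big],\tag{1}$$
$$\operatorname{tr}K_1\ge(L-2)(L-4)\|g\|^2.\tag{2}$$

*If $\mathbb E\psi=0$, then $K_2:=J\,\mathbb E[F^2\psi(x_3)\psi(x_4)\mid x_1,x_2]\,J$ satisfies*

$$\|K_2-2G_\psi\|\le L^6\|g\|_\infty\|\psi\|_\infty\|g_\psi\|.\tag{3}$$

The factor $L-4$ is where five players enter.

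**Efficient solver.** If $L\ge5$ and $g\ne0$, then $K_1$ has a nonzero eigenvalue. Its eigenvector $\psi$ correlates with $G$ or with $S$. In the first case, $\psi$ exposes a new latent feature. In the second, $\operatorname{tr}G_\psi=\langle\psi,S\psi\rangle$ is nonzero, so an eigenvector of $K_2$ exposes one. We subtract all interactions that involve known features and repeat.

### 4.2 Interactions of Any Order

For $d\ge4$, interactions of several orders remain after the pairwise effects are removed, and their contributions to the second moment can cancel. The next lemma shows that cancellation cannot occur in all of the first few moments. Its constants do not depend on $n$, on $h$ or on the distributions of the players.

**Lemma 3.** *There is an absolute constant $C_0$ such that, whenever $L\ge C_0d^6\log(dk)$, there are $p_0$ and $c_0>0$ depending only on $(d,k,L)$ with the following property. Split the $L$ positions of a team into blocks of size at least $L/(2d)$. Draw the players independently, using an arbitrary law $\mu_b$ throughout block $b$. Suppose that $\sigma^2=\operatorname{Var}f>0$. Then there are $p\le p_0$ and distinct positions $i,j$ in one block such that*

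$$\operatorname{Var}\big(\mathbb E[(f-\mathbb Ef)^p\mid x_i,x_j]\big)\ge c_0^2\sigma^{2p}.$$

The idea is as follows. If no pair affects the law of $f$, then duplicating a player does not change that law. An entropy argument shows that $f$ must then have doubly exponentially small tails. But at rank $k$, values near the maximum occur with only singly exponentially small probability. Comparing the two gives the logarithmic dependence on $k$.

**Efficient solver.** We maintain a partition of the players into classes. We estimate the pair matrices of $o,\dots,o^{p_0}$, conditioned on the classes of the other teammates. We then split the classes according to the rows of one of these matrices. A bounded number of rounds suffices.

### 4.3 Sample Complexity Analysis. When are linearly many games enough?

We now state the guarantees. All proofs are in the appendix.

**Theorem 1.** *(Guarantee for triple interactions). Let $d=3$ and $L\ge5$, and suppose that scores are observed. There is an absolute constant $C$ such that*

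$$T=n\,(kLB/\epsilon)^{C}$$

*games suffice to compute an $\epsilon$-accurate predictor with probability at least $0.99$, in time polynomial in $n,k,L,B$ and $1/\epsilon$.*

**Theorem 2.** *(Guarantee for every order). Let $L\ge C_0d^6\log(dk)$, and suppose that scores are observed. There is $C=C(d,k,L,B)$ such that*

$$T=n\,\epsilon^{-C}$$

*games suffice to compute an $\epsilon$-accurate predictor with probability at least $0.99$. The running time is $\epsilon^{-C}n^{O(1)}$, where the exponent of $n$ is absolute.*

For the lower bounds, we compare the model with a *null model*, in which the outcomes have the same marginal law but are independent of the teams. A test $\Gamma$ has *degree $\ell$* if it is a sum of square-integrable functions, each depending on all the line-ups and on at most $\ell$ outcomes. The two models are *indistinguishable at degree $\ell$* if, uniformly over such tests,

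$$|\mathbb E\,\Gamma-\mathbb E_{\rm null}\Gamma|\le o(1)\sqrt{\operatorname{Var}_{\rm null}\Gamma}\qquad(n\to\infty).$$

This is standard evidence of computational hardness [19]. It is not a lower bound against all algorithms.

**Theorem 3.** *(Barriers for small teams and for binary results). Fix $d$, $L$, the noise law and $0<\alpha<1$. Consider either of the following cases:*

- *Scores are observed, $d=3$, $L\in\{3,4\}$ and $k=6$.*
- *Wins/losses are observed, $L\ge d\ge3$ and $k=d+1$. The noise is symmetric and $\Pr(|\xi|<1)>0$.*

*There is a random tensor of rank at most $k$ for which $T\le n^{d/2-\alpha}$ games are indistinguishable from the null model at degree $n^{\alpha/d}$. An $\epsilon$-accurate learner, for a small constant $\epsilon$, would distinguish the two models using a bounded number of additional games.*

The second case includes logistic noise (Bradley–Terry) and Gaussian noise. For uniform noise, we also give a direct reduction from noisy $d$-XOR. In particular, there is a rank-four model of five-a-side games that is efficiently learnable from $O(n)$ scores, but for which low-degree tests need $n^{3/2-o(1)}$ wins and losses.

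One bit per game is enough if the winning margin is randomized.

**Corollary 1.** *(Guarantee for games with a handicap). Suppose that each game has an independent standard Cauchy handicap $\theta$, and that we observe the teams, $\theta$ and $\operatorname{sgn}(o-\theta)$. Then Theorems 1 and 2 still hold.*

## 5 Conclusions

Random team scores allow efficient learning of higher order interactions at the optimal linear rate in $n$, as soon as the team size exceeds a constant. For triple interactions, teams of five suffice, and there is low-degree evidence that teams of four do not. Wins and losses do not share this advantage.

Our results assume uniformly random line-ups and a correctly specified model. We have not optimized the exponents, and the constant in Theorem 2 is very large. We do not know whether the team size must grow with the rank when $d\ge4$.

## 6 Appendix: Proofs

We use three conventions for the upper bounds. First, each estimation step uses fresh games. Second, it suffices to approximate $f$, up to an additive constant, within $O(\epsilon)$ for independent players. Conditioning on distinct players at most doubles the mean square error when $n\ge L^2$, and we can rescale $\epsilon$. Third, Lemma 1 will require $n\ge(kLB/\epsilon)^{O(1)}$ in Theorem 1 and $n\ge\epsilon^{-C}$ in Theorem 2. For smaller $n$, ordinary least squares over all symmetric tensors in $[-1,1]^{n^d}$ already meets the stated bounds.

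We also use the *spanner fact* [17]. A finite subset of $\mathbb R^D$ contains at most $D$ elements of which every other element is a linear combination with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume and apply Cramer's rule.

### 6.1 Proof of Lemma 1

We simulate ideal games. Draw $2L$ independent players. If they are distinct, replace them by a real game. Otherwise keep them and record $Y=0$. The latter has probability at most $2L^2/n$, so the pair matrix changes by at most $\eta$. Call the new pair matrix $\bar K$. Then $\|\bar K-K\|\le2\eta$.

Put $R=D\Lambda$, and let $\mathcal B$ be the set of matrices $(\langle a_i,b_j\rangle)_{ij}$ with Euclidean norms $\|a_i\|,\|b_j\|\le\sqrt R$. The spanner fact, applied to the rows of $K$, gives $K\in\mathcal B$. Let $\hat K$ minimize the empirical mean of $M(x_1,x_2)^2-2YM(x_1,x_2)$ over $M\in\mathcal B$, to within $\eta^2$. This is a semidefinite program.

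By Grothendieck's inequality, $\mathcal B$ lies in $2R$ times the convex hull of the at most $4^n$ rank-one sign matrices [15]. Hence, for fixed weights $y_t$, fixed pairs $(i_t,j_t)$ and independent random signs $s_t$,

$$\mathbb E\sup_{M\in\mathcal B}\Big|\sum_ts_ty_tM(i_t,j_t)\Big|=O\Big(R\sqrt{n\textstyle\sum_ty_t^2}\Big).$$

By symmetrization and contraction, the expected uniform deviation of the objective from its mean is $O(R^2\sqrt{n/T})$. For the stated $T$, Markov's inequality bounds the deviation by $\eta^2$ with probability $1-\delta$. The mean objective is $\|M-\bar K\|^2$ up to a constant. Thus $\|\hat K-\bar K\|^2\le7\eta^2$, and $\|\hat K-K\|\le5\eta$. ∎

### 6.2 Proof of Lemma 2

Expand $F^2=\sum_{A,A'}g(x_A)g(x_{A'})$. Given $x_1,x_2$, a term has mean zero unless $A\setminus\{1,2\}=A'\setminus\{1,2\}$. Centering on both sides removes it unless $\{1,2\}\subseteq A\cup A'$. Two kinds of terms remain. The $L-2$ terms with $A=A'=\{1,2,l\}$ each give $JSJ$. The $(L-2)(L-3)$ terms with $\{A,A'\}=\{\{1,l,m\},\{2,l,m\}\}$ each give $G$. This proves (1).

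We have $\operatorname{tr}G=\|g\|^2$ and $\operatorname{tr}JSJ=\mathbb E_iS(i,i)-\|g\|^2\ge-\|g\|^2$. This proves (2).

In $K_2$, a term vanishes unless $\{1,2,3,4\}\subseteq A\cup A'$. Suppose that $3$ or $4$ belongs to exactly one of $A,A'$. Averaging over that player produces a factor $g_\psi$, so the term has norm at most $\|g\|_\infty\|\psi\|_\infty\|g_\psi\|$. The only other terms have $\{A,A'\}=\{\{1,3,4\},\{2,3,4\}\}$, and they sum to $2G_\psi$. This proves (3). ∎

### 6.3 Proof of Theorem 1

We first analyze one round. It works on a large set $W$ of players, on which the known features are bounded.

**Lemma 4.** *(Progress in one round). Let $d=3$, $L\ge5$ and $W\subseteq[n]$ with $\omega:=|W|/n\ge1-1/(2L)$. Let $U\subseteq L^2(W)$ have a given orthonormal basis $1,u_1,\dots,u_r$. Let $\kappa\ge1$ bound $r$ and every $\|u_a\|_\infty$, and put $\Theta=kLB\kappa/\epsilon$. There is an absolute constant $C_1$ such that, for $\eta\le\Theta^{-C_1}$ and $n\ge\eta^{-O(1)}$, a polynomial-time procedure using $n\eta^{-O(1)}$ games returns one of the following with probability at least $1-\eta$:*

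*(a) a function within $\epsilon$ of $f-\mathbb E_Wf$ in $L^2(W^L)$;*

*(b) a vector $\phi\in[-1,1]^n$ within $\eta$ of $V$, such that $|\langle\phi,\chi\rangle_W|\ge\Theta^{-C_1}$ for some unit vector $\chi\in L^2(W)$ orthogonal to $U$.*

**Proof.** Call a quantity *moderate* if it is at most $\Theta^{O(1)}$, and *non-negligible* if it is at least $\Theta^{-O(1)}$. All exponents are absolute. Every statistic below has a moderate conditional second moment. Lemma 1 lets us make the estimation errors and failure probabilities smaller than any fixed power of $\eta$, with moderate entry bounds that do not depend on $\eta$.

We condition the first team to lie in $W$ by multiplying a statistic by $\omega^{2-L}\prod_l1_W(x_l)$, which is at most $2$. Until Step 4, all averages over the first team are taken over $W$.

Let $P$ be the projection onto $U$, let $Q=I-P$, and put $g=Q^{\otimes3}h$ and $F=\sum_Ag(x_A)$. Both projections have moderate norm on $L^\infty$. Hence $\|g\|_\infty$ is moderate. The fibers of $g$ lie in $QV$, which has dimension at most $k-1$ and consists of mean-zero functions.

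*Step 1: estimating everything except $F$.* Write the Hoeffding (ANOVA) decomposition

$$f=\mathbb E_Wf+\sum_if_1(x_i)+\sum_{i<j}f_2(x_i,x_j)+\sum_Ah^\circ(x_A),\qquad h^\circ=J^{\otimes3}h.$$

The pair matrix of $o$ determines $f_1$ and $f_2$ by averaging and centering. If $\mathbb E\psi=0$, then centering the pair matrix of $o\psi(x_3)$ on both sides gives $h^\circ_\psi=\mathbb E_lh^\circ(\cdot,\cdot,l)\psi(l)$. These pair matrices have rank at most $k$. Since

$$h^\circ-g=(P\otimes I\otimes I+Q\otimes P\otimes I+Q\otimes Q\otimes P)h^\circ,$$

the matrices $h^\circ_{u_a}$ determine $h^\circ-g$. We thus obtain a moderately bounded estimate $\hat f$ of $f-\mathbb E_Wf-F$. We can also estimate $g_\psi=Qh^\circ_{Q\psi}Q$ for any moderately bounded $\psi$.

*Step 2: the stopping rule.* Up to the error in $\hat f$, the residual $o-\hat f(x)$ equals $F+Z$, where $Z=\mathbb E_Wf-f(x')+\xi$ is independent of $x$. The pair matrices of $(F+Z)^2$ and $(F+Z)^2\psi(x_3)\psi(x_4)$ have rank at most $k^2$.

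For mean-zero $\psi$, centering them gives exactly $K_1$ and $K_2$. Indeed, the $Z^2$ terms are constant. The cross terms vanish because $\mathbb E[F\mid x_1,x_2]=0$ and no triple contains all of $1,2,3,4$. Replacing $F+Z$ by the residual changes either pair matrix by a moderate multiple of the error in $\hat f$. Lemma 1 therefore gives estimates of $K_1$ and $K_2$.

Put $a=\epsilon^2/(4k^2L^2)$. If $\|\hat K_1\|_{\rm op}\le a$, return $\hat f$. In this case $\operatorname{tr}K_1\le2ak^2$, so (2) gives $\|F\|^2=\binom L3\|g\|^2\le\epsilon^2/12$. Thus (a) holds. Otherwise $\|K_1\|_{\rm op}\ge a/2$.

*Step 3: finding $\psi$ with $\|g_\psi\|$ non-negligible.* We use the following observation. Let $K\ne0$ and $\hat K$ be symmetric, with $\|\hat K-K\|\le\|K\|_{\rm op}/4$. Let $\psi$ be a unit eigenvector of $\hat K$ whose eigenvalue has the largest modulus. Then

$$|\langle\psi,K\psi\rangle|\ge\|K\|_{\rm op}/2,\qquad\|\psi\|_\infty\le2\|\hat K\|_\infty/\|K\|_{\rm op}.\tag{4}$$

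The second bound follows from the eigenvalue equation. We symmetrize each estimate and multiply it on both sides by $J$ or $Q$, as appropriate, so that $\psi$ lies in the range of that projection.

Apply (4) to $K_1$ to obtain a moderately bounded, mean-zero $\psi_1$. By (1),

$$\big|(L-3)\|g_{\psi_1}\|^2+\langle\psi_1,S\psi_1\rangle\big|\ge a/(4L).$$

Estimate $\|g_{\psi_1}\|$. If the estimate exceeds $\Theta^{-C'}$, for a sufficiently large absolute $C'$, take $\psi=\psi_1$.

Otherwise $|\operatorname{tr}G_{\psi_1}|=|\langle\psi_1,S\psi_1\rangle|\ge a/(8L)$. Since $G_{\psi_1}$ has rank at most $k$, its operator norm is at least $a/(8kL)$. By (3) and the choice of $C'$, our estimate of $K_2$ is close enough to $2G_{\psi_1}$ for (4) to apply. We obtain a moderately bounded $\psi$ for which $|\langle\psi,G_{\psi_1}\psi\rangle|$ is non-negligible. Since

$$|\langle\psi,G_{\psi_1}\psi\rangle|\le\|\psi_1\|_\infty^2\|g_\psi\|^2,$$

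the norm $\|g_\psi\|$ is non-negligible in this case too.

*Step 4: returning to $V$.* The matrix $g_\psi$ has rank at most $k$. So (4) gives a moderately bounded unit vector $\chi\perp U$ with $|\langle\chi,g_\psi\chi\rangle|$ non-negligible. Extend $\chi$ and $Q\psi$ by zero outside $W$. In an unrestricted ideal game, put

$$\phi_0(i)=\mathbb E\big[o\,\chi(x_2)\,(Q\psi)(x_3)\mid x_1=i\big].$$

Then $\phi_0\in V$, and $\|\phi_0\|_\infty$ has a known moderate bound. Both $\chi$ and $Q\psi$ have mean zero, so only the triple $\{1,2,3\}$ contributes to $\langle\phi_0,\chi\rangle_W$. This inner product equals $\omega^2\langle\chi,g_\psi\chi\rangle_W$. Estimate $\phi_0$ by averaging each row of the pair matrix, divide by the bound, and clip to $[-1,1]$. This gives (b). ∎

**Proof (of Theorem 1).** We must keep $\kappa$ from growing from round to round. Put $\lambda=(kLB/\epsilon)^{-C_2}$, and set

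$$t_0=\lceil4k\log(1/\lambda)\rceil,\quad\rho=\frac{\lambda^2}{t_0+1},\quad\delta=\frac{\epsilon^2}{L^7},\quad\kappa=\frac{2(t_0+1)\log(1+1/\rho)}{\delta},\quad\eta=\frac{\lambda}{100t_0}.$$

Since $\kappa$ depends only polylogarithmically on $\lambda$, a large absolute $C_2$ ensures that $\Theta^{-C_1}\ge3\lambda$ and $t_0\le1/(2\lambda)$. Suppose that earlier rounds have returned $\phi_1,\dots,\phi_t$, with $t<t_0$.

*Choosing $W$.* Put $z_i=(1,\phi_1(i),\dots,\phi_t(i))$ and $\Sigma_W=\rho I+\frac1n\sum_{i\in W}z_iz_i^T$. Start from $W=[n]$. While some $i\in W$ has $z_i^T\Sigma_W^{-1}z_i>\kappa/2$, delete it. Each deletion multiplies the determinant by at most $1-\kappa/(2n)$. The determinant stays between $\rho^{t+1}$ and $(1+\rho)^{t+1}$, so at most $\delta n$ players are deleted.

*Choosing $U$.* Let $\bar\phi_s$ be the centered restriction of $\phi_s$ to $W$. Let $U$ be spanned by $1$ and the eigenvectors of $\sum_s\bar\phi_s\otimes\bar\phi_s$ with eigenvalue above $\lambda^2$. Such a unit eigenvector has the form $u=\sum_sa_s\bar\phi_s$ with $\sum_sa_s^2\le\lambda^{-2}$. Hence $u(i)=b^Tz_i$ for some $b$ with $b^Tb\le1/\rho$. It follows that $b^T\Sigma_Wb\le2$, and Cauchy–Schwarz gives $u(i)^2\le\kappa$ on $W$. We can therefore apply Lemma 4.

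If it returns (a), extend the predictor by zero outside $W^L$. Its squared error is at most $\epsilon^2+L\delta\cdot L^6=2\epsilon^2$, and we are done.

*Bounding the number of rounds.* Suppose that it returns $\phi_{t+1}$ as in (b). On $L^2([n])$, put $H_t=I+\lambda^{-2}\sum_{s\le t}\phi_s\otimes\phi_s$ and $\tilde\chi=\chi1_W/\omega$. Since $\chi\perp U$, we have $\sum_{s\le t}\langle\phi_s,\tilde\chi\rangle^2\le\lambda^2$. Thus $\langle\tilde\chi,H_t\tilde\chi\rangle\le3$, while $|\langle\phi_{t+1},\tilde\chi\rangle|\ge3\lambda$. By Cauchy–Schwarz,

$$\frac{\det H_{t+1}}{\det H_t}=1+\lambda^{-2}\langle\phi_{t+1},H_t^{-1}\phi_{t+1}\rangle\ge4.$$

On the other hand, each $\phi_s$ is within $\eta$ of $V$. The eigenvalues of $\sum_{s\le t}\phi_s\otimes\phi_s$ beyond the first $k$ therefore sum to at most $t\eta^2$. If $t_0$ rounds all returned (b), we would have

$$t_0\log4\le\log\det H_{t_0}\le k\log(1+t_0/\lambda^2)+1\le3k\log(1/\lambda)+1,$$

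which is false. So the algorithm stops within $t_0$ rounds. It uses $nt_0\eta^{-O(1)}$ games and fails with probability at most $t_0\eta\le0.01$. ∎

### 6.4 Proof of Lemma 3

We first bound the second differences of a symmetric function. Say that a function has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates. For players $a,b$, write

$$\nabla_{ab}u(z)=u(a,a,z)-2u(a,b,z)+u(b,b,z).$$

**Lemma 5.** *(Second differences). Let $X$ be finite and $m\ge17d^4$. If $u:X^m\to\mathbb R$ is symmetric and has degree at most $d$, then $\|\nabla_{ab}u\|_\infty\le64d^4\|u\|_\infty/m^2$.*

**Proof.** For a probability vector $\nu$ on $X$, put $P_u(\nu)=\mathbb E_{\nu^{\otimes m}}u$. This is a polynomial of degree at most $d$ on the simplex.

Markov's polynomial inequality states that $|q'|\le2d^2\max|q|$ on $[0,1]$ when $\deg q\le d$. Apply it along the segments from $\nu$ to the vertices $\delta_a$ and $\delta_b$. It shows that differentiation in the direction $\delta_a-\delta_b$ increases the supremum norm on the simplex by a factor of at most $4d^2$. The second derivative of $P_u$ in this direction is $m(m-1)P_{\nabla_{ab}u}$. Hence

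$$\|P_{\nabla_{ab}u}\|_\infty\le\frac{16d^4}{m(m-1)}\|P_u\|_\infty.\tag{5}$$

Next, fix $z\in X^m$ and let $\nu$ be its empirical distribution. Let $E_j$ be the mean of $u$ when $j$ arguments are sampled from the coordinates of $z$ without replacement, and the others are independent with law $\nu$. Then $E_m=u(z)$ and $E_1=P_u(\nu)$.

In $E_{j-1}$, the $j$-th argument repeats an earlier coordinate with probability $(j-1)/m$. Otherwise the arguments are distributed as in $E_j$. In $E_j$, the first and $j$-th arguments $a,b$ are exchangeable given the remaining arguments $z'$. Therefore

$$E_{j-1}-E_j=\frac{j-1}{m}\,\mathbb E[u(a,a,z')-u(a,b,z')]=\frac{j-1}{2m}\,\mathbb E\,\nabla_{ab}u(z').$$

Summing over $j$ gives

$$\|u\|_\infty\le\|P_u\|_\infty+\frac m4\max_{a,b}\|\nabla_{ab}u\|_\infty.\tag{6}$$

We claim that $\|u\|_\infty\le2\|P_u\|_\infty$. For $d\le1$, the second differences vanish and (6) applies. For $d\ge2$, the function $\nabla_{ab}u$ is symmetric in $m-2$ variables and has degree at most $d-2$. By induction and (5),

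$$\|\nabla_{ab}u\|_\infty\le\frac{32d^4}{m(m-1)}\|P_u\|_\infty.$$

Substituting in (6) proves the claim. Since $\|P_u\|_\infty\le\|u\|_\infty$, the last display also proves the lemma. ∎

**Proof (of Lemma 3).** Normalize $f$ to have mean zero and variance one. We will not use any bound on $h$. Suppose that, for every $p\le p_0$ and all distinct $i,j$ in a common block,

$$\operatorname{Var}\big(\mathbb E[f^p\mid x_i,x_j]\big)<c_0^2.\tag{7}$$

We derive a contradiction by choosing $p_0$ large and then $c_0$ small, in terms of $(d,k,L)$ only.

*Step 1: removing rare players.* Put $\delta=1/(224L^2)$ and $R=\sqrt{2k/\delta}$. For each block, complete $1$ to an orthonormal basis $(1,\varphi_b)$ of the image of $V$ in $L^2(\mu_b)$. The vector $\varphi_b$ has fewer than $k$ coordinates. Expanding $f$ in the product basis gives

$$f=\sum_{1\le|A|\le d}\Big\langle T_A,\bigotimes_{i\in A}\varphi_{b(i)}(x_i)\Big\rangle,\qquad\sum_A\|T_A\|_F^2=1,$$

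where $b(i)$ is the block of position $i$.

Discard the players for which $\varphi_b$ has Euclidean norm above $R$. They have mass at most $\delta/2$. On the remaining players, $f$ is $(LR)^d$-Lipschitz in each $\varphi_{b(i)}(x_i)$. Split the ball of radius $R$ into at most $N$ cells of diameter at most $L^{-2}(LR)^{-d}$, where $\log N=O(kd\log(kL))$. Discard also the cells of mass below $\delta/(2N)$.

Let $\mathcal G$ be the event that no player on the team was discarded from its block. Write $\mathbb E'$ for expectation conditional on $\mathcal G$, and $\mu'$ for the corresponding product measure. Each position has lost mass at most $\delta$. On $\mathcal G$, changing a player within its cell changes $f$ by at most $L^{-2}$.

*Step 2: duplication does not increase exponential moments.* Let $w=w(f)\ge0$ be a polynomial in $f$ of degree at most $p_0$. Let $|w|_1$ be the sum of the absolute values of its coefficients, and suppose that

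$$c_0|w|_1\le\frac{\delta^2}{2N}\,\mathbb Ew.\tag{8}$$

By (7) and Cauchy–Schwarz, each event $\mathcal E$ determined by two positions in one block satisfies

$$|\mathbb E[w1_{\mathcal E}]-\Pr(\mathcal E)\mathbb Ew|\le c_0|w|_1\sqrt{\Pr(\mathcal E)}.$$

Apply this first to the events that a player was discarded, and then to the event that $x_i,x_j$ both lie in a retained cell $c$. We obtain

$$\mathbb E'w\ge(1-2L\delta)\,\mathbb Ew,\qquad\mathbb E'[w\mid x_i,x_j\in c]\le\frac{1+\delta}{1-L\delta}\,\mathbb Ew\le e^{5L\delta}\,\mathbb E'w.\tag{9}$$

Put $f_0=\mathbb E'f$ and $M=\max_{\mathcal G}|f-f_0|$. By Cauchy–Schwarz, $|f_0|\le1$. Taking $w=(f-f_0)^2$ in (9) gives $M\ge1/2$. Define $u=\pm(f-f_0)/M$, with the sign chosen so that $\max_{\mathcal G}u=1$. Then $|u|\le1$ on $\mathcal G$ and $\mathbb E'u=0$.

Let $\lambda_1=8L\log(2N/\delta)$ and $Z(\lambda)=\mathbb E'e^{\lambda u}$. For $0\le\lambda\le\lambda_1$, take $w$ to be the Taylor polynomial of the exponential of even degree $p_0$, evaluated at $\lambda u$. It is positive everywhere, and $|w|_1\le e^{4\lambda_1}$. Choose $p_0$ so that $w$ is within a factor $e^{\delta}$ of $e^{\lambda u}$ on $\mathcal G$. Then $\mathbb Ew\ge1/2$ by Jensen's inequality, so we can choose $c_0$ to satisfy (8).

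By (9), $\mathbb E'[e^{\lambda u}\mid x_i,x_j\in c]\le e^{7L\delta}Z(\lambda)$. Replacing $x_j$ by $x_i$ in the same cell changes $u$ by at most $2/L^2$. Averaging over $c$ gives

$$\mathbb E'e^{\lambda u(x_i,x_i,z)}\le e^{7L\delta+2\lambda/L^2}Z(\lambda),\tag{10}$$

where $z$ denotes the other $L-2$ players.

*Step 3: bounding the entropy.* Apply Lemma 5 within a block, keeping the other blocks fixed. On $\mathcal G$, the second differences of $u$ are at most $\beta:=256d^6/L^2$. Fix $i$, choose another position $j$ in its block, and put $s_z(a)=\lambda u(a,a,z)/2$. Then

$$|\lambda u(x_i,x_j,z)-s_z(x_i)-s_z(x_j)|\le\lambda\beta/2.$$

Let $\nu_\lambda$ have density $e^{\lambda u}/Z(\lambda)$ with respect to $\mu'$. Under $\nu_\lambda$, the conditional density of $x_i$ given the other players satisfies

$$\ell_i:=\frac{e^{\lambda u}}{\mathbb E'_{x_i}e^{\lambda u}}\le e^{\lambda\beta}\frac{e^{s_z(x_i)}}{\mathbb E'_ae^{s_z(a)}}.$$

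Since $x_i$ and $x_j$ have the same law, averaging over $x_j$ cancels the denominator. Together with (10), this gives

$$\mathbb E_{\nu_\lambda}\ell_i\le\frac{e^{3\lambda\beta/2}}{Z(\lambda)}\,\mathbb E'e^{2s_z(x_i)}\le e^{7L\delta+2\lambda\beta}.$$

Subadditivity of entropy for product measures [18] states that $\mathrm{KL}(\nu_\lambda\|\mu')\le\sum_i\mathbb E_{\nu_\lambda}\log\ell_i$. By Jensen's inequality,

$$\mathrm{KL}(\nu_\lambda\|\mu')\le7L^2\delta+2L\beta\lambda=\tfrac1{32}+2L\beta\lambda.\tag{11}$$

*Step 4: the contradiction.* As in Herbst's argument, put $H(\lambda)=\lambda^{-1}\log Z(\lambda)$. Its derivative is $\mathrm{KL}(\nu_\lambda\|\mu')/\lambda^2$. Hoeffding's lemma gives $H(1/4)\le1/8$. Integrating (11) from $1/4$ to $\lambda_1$ yields

$$H(\lambda_1)\le\frac14+2L\beta\log(4\lambda_1)=\frac14+O\Big(\frac{d^6\log(kL)}{L}\Big)\le\frac12,$$

provided that $C_0$ is large enough.

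Now consider the product of cells that contains a maximizer of $u$ on $\mathcal G$. It has $\mu'$-mass at least $(\delta/2N)^L$, and $u\ge1-2/L$ throughout it. Hence $H(\lambda_1)\ge1-2/L-1/8>1/2$, a contradiction. ∎

### 6.5 Proof of Theorem 2

In this subsection, $C$ and $c$ are positive constants depending on $(d,k,L,B)$. We write $\mu(a)=|a|/n$ for the mass of a set $a$ of players.

*Notation.* By the spanner fact, there are at most $k$ players $j_s$ and vectors $v_s\in[-1,1]^n$ such that $u=\sum_su(j_s)v_s$ for all $u\in V$. Let $\Phi(i)\in[-1,1]^D$ list the monomials of degree at most $p_0$ in the numbers $v_s(i)$. Here $D\le C$. The algorithm does not know $\Phi$.

For a partition $\mathcal P$ of the players, let $\Sigma_a$ be the covariance matrix of $\Phi$ on the class $a$, and put $\Sigma(\mathcal P)=\sum_a\mu(a)\Sigma_a$. Refining $\mathcal P$ decreases this matrix in the semidefinite order.

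All our partitions will have at most $N=\epsilon^{-C}$ classes, with $N$ fixed below. Call a class *heavy* if its mass is at least $\zeta=\epsilon^2/(4LN)$. For $p\le p_0$ and heavy classes $c_2,\dots,c_L$, consider

$$K(i,j)=\mathbb E[o^p\mid x_1=i,\ x_2=j,\ x_l\in c_l\text{ for }l\ge3],\qquad i\in[n],\ j\in c_2.\tag{12}$$

As a function of $x_1$, the score belongs to $V$. Hence $K(i,j)=w_j^T\Phi(i)$ with $w_j^Tw_j\le C$. Put $\Omega_K=\mathbb E_{j\in c_2}w_jw_j^T$. Let $\operatorname{dev}_{\mathcal P}(K)$ be the $L^2([n]\times c_2)$ distance between $K$ and the matrix obtained by averaging its rows within each class. This is a seminorm bounded by the $L^2$ norm, and

$$\operatorname{dev}_{\mathcal P}(K)^2=\operatorname{tr}\big(\Omega_K\Sigma(\mathcal P)\big).$$

Call $\mathcal P$ *good* if the mean variance of $h$, given the classes of its arguments, is at most $\epsilon^2$. Refinements of good partitions are good.

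*Step 1: if $\mathcal P$ is not good, some matrix (12) has $\operatorname{dev}_{\mathcal P}(K)\ge\gamma:=c\,\epsilon^{p_0+1}$.* The constant here will not depend on $N$.

Since $|h|\le1$, tuples of heavy classes $(a_1,\dots,a_d)$ on which $h$ has variance at least $\epsilon^2/2$ have total probability at least $\epsilon^2/4$. Fix such a tuple. Draw a pool of $L+d$ independent players in $d$ blocks, where block $b$ has size at least $L/d$ and is drawn uniformly from $a_b$.

The inclusion matrix between the $d$-subsets and the $L$-subsets of an $(L+d)$-set is square and invertible [20]. Choose one position from each block. The value of $h$ on those players is therefore a linear combination of the abilities of the $L$-player teams in the pool, with coefficients depending only on $d$ and $L$. One of these abilities has standard deviation at least $c\epsilon$. Its blocks have size at least $L/d-d\ge L/(2d)$, so Lemma 3 applies.

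For this distribution of the first team, $o=(f-\mathbb Ef)+Z$, where $Z$ is independent of the team and has moments up to order $p_0$ bounded by $C$. The conditional moments of $o$ and of $f-\mathbb Ef$ are related by a triangular linear system with unit diagonal and bounded entries.

Consequently, for some $b$, a matrix (12) with $c_2=a_b$ has variance at least $c\epsilon^{2p_0}$ on $a_b\times a_b$. It is symmetric there, so the Efron–Stein inequality gives

$$\operatorname{tr}(\Omega_K\Sigma_{a_b})=\mathbb E_{j\in a_b}\operatorname{Var}_{i\in a_b}K(i,j)\ge c\epsilon^{2p_0}.$$

Every tuple considered above contains a class with this property. Such classes therefore have total mass at least $\epsilon^2/(4d)$.

Different classes may use different matrices. Take a spanner $\Omega_1,\Omega_2,\dots$ of all the $\Omega_K$, of size at most $D^2$. Since $\operatorname{tr}(\Omega_s\Sigma_a)\ge0$, each of these classes satisfies $\sum_s\operatorname{tr}(\Omega_s\Sigma_a)\ge c\epsilon^{2p_0}$. Averaging over classes and choosing the best $s$ proves the claim.

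*Step 2: refinement.* Put $\eta=c\gamma^2$, with $c$ small. Start from the trivial partition. In each round, estimate every matrix (12) within $\eta$ by a matrix of rank at most $D$. To do so, apply Lemma 1 to $o^p\prod_{l\ge3}1_{c_l}(x_l)/\mu(c_l)$ with error $\eta\sqrt\zeta/2$, restrict the columns to $c_2$, and truncate the singular value decomposition.

Choose the estimate with the largest deviation, and let $K$ be the corresponding true matrix. Project the estimated rows onto a ball of radius $C$ about the origin that contains all true rows. This does not increase their error. The projected rows lie in a space of dimension at most $D$, so we can group them into $(C/\eta)^D$ sets of diameter at most $\eta$. Intersect these sets with the current classes to obtain $\mathcal P'$. Then $\operatorname{dev}_{\mathcal P'}(K)\le2\eta$.

*Step 3: the number of rounds.* Put $A=\Sigma(\mathcal P)+\eta^2I$ and $A'=\Sigma(\mathcal P')+\eta^2I\preceq A$. If $\mathcal P$ is not good, then $\operatorname{dev}_{\mathcal P}(K)\ge\gamma-2\eta\ge\gamma/2$. Thus

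$$\operatorname{tr}(\Omega_KA')\le C\eta^2\le\eta\operatorname{tr}(\Omega_KA).$$

One eigenvalue of $A^{-1/2}A'A^{-1/2}$ is therefore at most $\eta$, and all are at most $1$. Hence $\det A'\le\eta\det A$.

The determinant always lies in $[\eta^{2D},2^D]$, so at most $3D$ rounds start from a partition that is not good. We run $3D+1$ rounds, and may take $N=(C/\eta)^{D(3D+1)}$.

*Step 4: prediction.* For each $L$-tuple of heavy classes, estimate within $\epsilon$ the mean score when the first team has those classes. In the ideal game this mean is $\mathbb E[f\mid\text{classes}]-\mathbb Ef$. Use it as the prediction, and predict zero for teams containing a player whose class is not heavy.

The final partition is good, and the latter teams have probability at most $\epsilon^2$. So the error is at most $C\epsilon$. There are $\epsilon^{-C}$ estimation steps, each using $n\epsilon^{-C}$ games. A union bound completes the proof. ∎

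### 6.6 Proof of Theorem 3

We use the following standard low-degree calculation [19].

**Lemma 6.** *(Independence implies indistinguishability). Give the players independent uniform types from a fixed finite set. Suppose that the law of a game's outcome depends only on the types in its $2L$ positions, and that the outcome is independent of the types in any $d-1$ positions. Then $T\le n^{d/2-\alpha}$ games are indistinguishable from the null model at degree $\ell=n^{\alpha/d}$.*

**Proof.** Let $\tau$ be the assignment of types. For a line-up $X$, write the density of the outcome $y$ relative to its marginal law as $1+b(\tau_X,y)$. There are finitely many type patterns, so $b$ is bounded. It has mean zero in $y$. It also has mean zero in the types, conditional on any $d-1$ of them.

The likelihood ratio is $\mathbb E_\tau\prod_s(1+b(\tau_{X_s},y_s))$. On expanding the product, the terms for different sets of games are orthogonal under the null model. Terms involving more than $\ell$ games are orthogonal to every test of degree $\ell$. By Cauchy–Schwarz, it suffices to show that

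$$\sum_{1\le t\le\ell}\binom Tt\,\mathbb E_{X_1,\dots,X_t}\,\mathbb E_{\tau,\tau'}\prod_{s=1}^t\mathbb E_y\big[b(\tau_{X_s},y)\,b(\tau'_{X_s},y)\big]=o(1),$$

where $\tau'$ is an independent copy of $\tau$.

The expectation over types vanishes unless each of the $t$ games shares at least $d$ players with the others. In that case, at least $dt/2$ of the $2Lt$ positions repeat an earlier player. Revealing the positions in order shows that this has probability at most $2^{2Lt}(4Lt/n)^{dt/2}$. For a constant $C$ independent of $n$, the sum is thus at most

$$\sum_{1\le t\le\ell}\big(CT\,t^{d/2-1}n^{-d/2}\big)^t\le\sum_{t\ge1}(Cn^{-\alpha/2})^t=o(1).\qquad∎$$

**Proof (of Theorem 3).** We construct tensors to which Lemma 6 applies.

*Scores, $L=3$.* Let the types be signs, and let $h$ be their product. The ability of a team is independent of any two of its types.

*Scores, $L=4$.* Let the types be $0,\dots,5$, and consider the ten triples

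$$012,\ 023,\ 034,\ 045,\ 015,\ 124,\ 235,\ 134,\ 245,\ 135.$$

They form the classical $2$-$(6,3,2)$ design. Each type lies in five listed triples, and each pair lies in two. By inclusion–exclusion on the two missing types, each set of four types contains $10-5-5+2=2$ listed triples.

Let $h$ be $1$ on listed triples, $-1$ on the other triples of distinct types, and $0$ when a type is repeated. Then $\dim V\le6$. A team with four distinct types has ability zero, as does a team with at most two distinct types. A team with types $a,a,b,c$ has ability $2h(a,b,c)$.

Fix the first two types and count the $36$ choices for the other two.

- Suppose that the first two are $(a,a)$. There are $20$ ordered pairs of other distinct types. Ten give ability $2$, and ten give $-2$.
- Suppose that they are $(a,b)$ with $a\ne b$. For each other type $c$, the five pairs $(c,c),(a,c),(c,a),(b,c),(c,b)$ give ability $2h(a,b,c)$. Two choices of $c$ have each sign. Again ten pairs give $2$, and ten give $-2$.

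All remaining pairs give zero. So the ability is independent of any two types. For both team sizes, the two teams have independent types, and hence the score is independent of the types in any two positions of the game.

*Wins/losses.* Give each player $i$ a role in $[d]$ and a sign $s_i$. Let $h$ be the product of the signs when the $d$ roles are distinct, and zero otherwise. Then $\dim V\le d+1$, and

$$f(x)=\prod_{a=1}^d\ \sum_{l:\ x_l\text{ has role }a}s_{x_l}.$$

Fix the types in any $d-1$ positions of a game. Some role does not occur among them. Reversing the signs of all players with that role preserves the conditional law of the types and negates both abilities. The noise is symmetric, so the winner is conditionally a fair coin.

*From learning to testing.* In all three constructions, $f(x)-f(x')$ is an integer. With probability tending to one over the types, it is nonzero for a constant fraction of line-ups. When it is nonzero, the conditional mean of the outcome has the same sign and is bounded away from zero. When it is zero, so is that mean.

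For small constant $\epsilon$, the sign of an $\epsilon$-accurate prediction therefore has a constant positive correlation with the outcome of a new game. Under the null model this correlation is zero. A bounded number of new games distinguishes the two cases. ∎

**Reduction from noisy XOR.** In partite noisy $d$-XOR, the variables $s_i=\pm1$ are split into $d$ known groups of equal size. A sample consists of one uniform variable from each group and a random sign with mean $\rho\prod s_i$, for a fixed $0<\rho<1$. It is conjectured that no polynomial-time algorithm distinguishes $n^{d/2-\alpha}$ such samples from samples with fair signs; see [6, 14].

Use the groups as roles in the last construction. Draw the role pattern of a random game, and choose uniformly one of the $2\binom Ld$ sets of $d$ positions within a team. If these positions have distinct roles, fill them from an XOR sample and report its sign, reversed for the second team. Otherwise report a fair sign. Fill all remaining positions uniformly with unused players of the required roles.

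The line-up is uniform and independent of the chosen positions. The reported sign has conditional mean $(f(x)-f(x'))/a$, where $a=2\binom Ld/\rho$. This is exactly the win/loss model with noise uniform on $[-a,a]$, and fair XOR signs give the null model. For this noise law, the conjecture therefore rules out every polynomial-time learner that uses $n^{d/2-\alpha}$ games.

### 6.7 Proof of Corollary 1

Every statistic used by the two algorithms is a polynomial in $o$ whose coefficients depend on the teams. Its degree is at most $2$ in Theorem 1 and at most $p_0$ in Theorem 2. Replace each power $o^p$, for $p\ge1$, by the observable quantity

$$Y_p=\pi(1+\theta^2)\,p\,\theta^{p-1}\big(1\{\theta<o\}-1\{\theta<0\}\big).$$

Then $\mathbb E[Y_p\mid x,x',o]=\int_0^op\,t^{p-1}\,dt=o^p$, and $\mathbb E[Y_p^2\mid x,x',o]\le\pi p^2|o|^{2p-1}(1+o^2)$. All pair matrices are unchanged, and the second moment bounds keep the same form. Both proofs therefore apply. ∎
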